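# Second-order stationary points of narrow SVD-free traffic recovery models are minimax optimal under Gaussian noise and dense, balanced sampling

Claude

*Autonomous unpublished manuscript*

Internet traffic data are often recovered by fitting a product of two narrow factors and penalizing the differences between adjacent days and adjacent time points. The problem is nonconvex, and the difference penalty makes it too ill-conditioned for the general theory of low-rank factorization. We prove that, in the least-squares form of this model, with high probability every second-order stationary point attains the minimax error over smooth tensors of low tubal rank. The noise is Gaussian and the factor width is a large constant multiple of the rank. The weights are tuned to the smoothness and the noise level, within a stated parameter range. The observed set may be deterministic, but it must have a fixed positive density in small windows and cover all days and times nearly equally. No incoherence or signal strength assumption is needed, and no logarithmic factor is lost. For $n$ days and $n$ time points, the mean squared error has order $n^{-4/3}$. The key step is a sharp comparison of the noise at two scales, which shows that components fitting high-frequency noise are unstable.

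**KEYWORDS** Internet traffic data recovery, tensor completion, spatio-temporal regularization, SVD-free factorization, second-order stationary point, minimax rate

## 1 Introduction

Traffic measurements are indexed by day, time of day, origin and destination. They are close to low rank and change gradually in time. They are also noisy, and their losses are often shared by many origin-destination (OD) pairs.

The SRMF model of Zhang et al. [1] uses both kinds of structure. It fits a product of two factors by least squares, and penalizes the norms of the factors and the differences of their product. Li et al. [2] combined difference penalties with the tensor nuclear norm (TNN), and He et al. [3] removed the T-SVD from third-order TNN minimization by factorization. Using the $d$-th order T-product of [4], Duan et al. [5] obtained an SVD-free model for fourth-order traffic data, with differences along days and time points. They proved that the cluster points of their algorithm are stationary. Related graph-regularized models appear in [6, 7]. Stationarity alone, however, says nothing about the distance to the true traffic.

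The closest statistical result is due to Koltchinskii and Rangel [8]. They found, up to logarithms, the minimax rate for smooth low-rank symmetric matrices under uniform sampling. Their optimal estimator is the global solution of an intractable problem. Their guarantee for the convex estimator requires incoherence with respect to the eigenvectors of the smoothness operator.

Guarantees for all local minima are known for random sampling of incoherent matrices [9], for low-tubal-rank sensing [10], for rank-one measurements [11], and for well-conditioned losses [12–14]. For a general loss with restricted condition number $\kappa$ and a target of rank $r$, a factor width of order $\kappa^2r$ is sufficient and also necessary [13, 14]. On an $n\times n$ grid, the statistically correct difference penalty gives $\kappa\asymp n^{2/3}$. The general theory then asks for a width larger than $n$. This leaves open whether the local solutions of the narrow model recover the data.

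This study answers the question for the model

$$
\min_{\mathcal U,\mathcal V}\ \frac12\|P_\Omega(\mathcal X-\mathcal M)\|_F^2+\frac\tau2\big(\|\mathcal U\|_F^2+\|\mathcal V\|_F^2\big)+\frac{\alpha_1}2\|H\,\mathrm{Mat}_1(\mathcal X)\|_F^2+\frac{\alpha_2}2\|K\,\mathrm{Mat}_2(\mathcal X)\|_F^2, \tag{1}
$$

where $\mathcal X=\mathcal U*_L\mathcal V$, $\mathrm{Mat}_i$ is the mode-$i$ unfolding, and $H,K$ are first-difference matrices. It combines the factorization and difference penalties of [5] with the least-squares fit of [1]. The exact-fit constraint of [5] would keep all the noise on the observed entries.

Suppose that the true tensor has tubal rank at most $r$ and smoothness radius $R$, and that the noise is Gaussian with variance $\delta^2$. Suppose also that $\Omega$ is dense and balanced in the sense of Section 3. For a suitable width $s\asymp r$ and tuned weights, in the parameter range (12) below, we prove that with high probability **every** second-order stationary point has mean squared error at most

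$$
C\left(\frac{R\,r\,\delta^2}{n_1n_2}\right)^{2/3}.
$$

Here $C$ depends only on the sampling density, and no estimator has a smaller order of error. The form of the rate is known from [8]. What is new is that all local solutions of (1) attain it, without logarithms and under dependent losses.

The main obstacle is that all $s$ components might become trapped fitting high-frequency noise. This can happen for a deterministic perturbation no larger than Gaussian noise (Remark 2). We exclude it for Gaussian noise by a comparison with sharp constants, which comes down to $\sqrt5<3^{3/4}$. One side of the comparison uses the norm bounds of [15, 16]. Bounding the gradient by a small singular value of a second-order point is a known device [12–14], which we adapt to the difference penalty.

Section 2 collects notation and tools, and Section 3 describes the model and its stationary points. Section 4 proves the recovery theorems. Section 5 treats the usual loss scenarios and compares narrow with full width. Section 6 concludes.

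## 2 Preliminary

Calligraphic letters denote real tensors. The data have size $n_1\times\cdots\times n_d$, with days in mode 1 and time points in mode 2. Put $n_-=\min\{n_1,n_2\}$, $n_+=\max\{n_1,n_2\}$ and $J=n_3\cdots n_d$. We merge the last $d-2$ indices into $t\in[J]$ and call $\mathcal X(:,:,t)$ an OD slice. For matrices, $\|\cdot\|$ is the spectral norm, $\sigma_i(\cdot)$ is the $i$-th largest singular value, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$.

The symbol $C_0$ denotes an absolute constant, while $c,C>0$ depend only on the density $p$ defined below. All three may change from line to line. We fix $\varepsilon=10^{-4}$.

Let $L$ be a $J\times J$ unitary matrix such that the conjugate of each row $j$ is again a row $j'$. Examples are real orthogonal matrices and Kronecker products of normalized discrete Fourier transforms (DFT). The transformed slices of $\mathcal X$ are $X_j=\sum_tL_{jt}\mathcal X(:,:,t)$. This transform preserves inner products, and real tensors correspond exactly to families with $X_{j'}=\overline{X_j}$.

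**Definition 1 (T-product, tubal rank and TNN [4]).** Let the slices of $\mathcal U$ and $\mathcal V$ have sizes $n_1\times s$ and $s\times n_2$. Then $\mathcal U*_L\mathcal V$ is the tensor with transformed slices $U_jV_j$, and $s$ is called the width. The tubal rank of $\mathcal X$ is $\max_j\operatorname{rank}X_j$, and its TNN is $\sum_j\|X_j\|_*$.

Set $A_1=n_1^2H^\top H$ and $A_2=n_2^2K^\top K$. The eigenvalues of $A_i$ are

$$
\lambda_l=4n_i^2\sin^2\frac{\pi l}{2n_i}\in[4l^2,\pi^2l^2],\qquad 0\le l<n_i,
$$

with real orthonormal eigenvectors $\phi_l$. For $k>0$, define

$$
E(X)=\langle X,A_1X+XA_2\rangle,\qquad \|X\|_k^2=\|X\|_F^2+k^{-2}E(X).
$$

For tensors, both quantities are summed over the slices, and the sums do not depend on $L$. The *roughness* of a pair of unit vectors is $e(u,v)=u^HA_1u+v^HA_2v\le8n_+^2$. If $X=\sum_i\sigma_iu_iv_i^H$ is an SVD, then

$$
u_i^H(A_1X+XA_2)v_i=\sigma_ie(u_i,v_i),\qquad \|X\|_k^2=\sum_i\sigma_i^2\big(1+k^{-2}e(u_i,v_i)\big). \tag{2}
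$$

For $x>0$ and integers $l\ge1$, let

$$
I_{i,l}(x)=\frac1\pi\int_0^\pi\Big(4n_i^2\sin^2\frac w2+x\Big)^{-l}dw,\qquad g_i(x)=n_iI_{i,1}(x)=\frac{n_i}{\sqrt{x(x+4n_i^2)}}.
$$

**Lemma 1.** The matrix $T=(A_i+xI)^{-1}$ has nonnegative entries. Moreover, $(T^l)_{aa}\ge I_{i,l}(x)$ for all $a$ and $l$, and $\operatorname{tr}T\le g_i(x)+1/x$.

**Proof:** Extend vectors from $[n_i]$ to $\mathbb Z$ by even reflection at $1/2$ and $n_i+1/2$. Then $A_i$ acts as $n_i^2$ times the graph Laplacian of $\mathbb Z$. The $l$-th power of the resolvent on $\mathbb Z$ has a nonnegative kernel with diagonal $I_{i,l}(x)$. Each entry of $T^l$ is a sum of this kernel over the reflected images of a point, which gives the first two claims. For the last, separate the eigenvalue $\lambda_0=0$ and bound the remaining decreasing sum by its integral. ∎

We use Gaussian concentration and the Gordon–Chevet inequality [17]. The latter states that $\mathbb E\|B_1WB_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|$ for real $B_1,B_2$ and a standard Gaussian matrix $W$. By convexity, it remains true for independent centered real Gaussian entries with variances at most one. The next statement is the norm bound of Bandeira, Boedihardjo and van Handel, combined with Lehner's formula.

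**Lemma 2 ([15, 16]).** Let $\Xi$ be an $n\times n$ Hermitian matrix, $n\ge2$, with centered jointly Gaussian entries. Let $v^2=\sup_{\|M\|_F\le1}\mathbb E|\operatorname{tr}\Xi M|^2$. For every positive definite $Z$,

$$
\mathbb E\|\Xi\|\le\lambda_{\max}\big(Z^{-1}+\mathbb E\,\Xi Z\Xi\big)+C_0\big(v^2\|\mathbb E\,\Xi^2\|\big)^{1/4}(\log n)^{3/4}.
$$

## 3 Model and stationary points

### 3.1 Design of model and sampling

We observe $\mathcal M=\mathcal X^\star+\delta\mathcal W$ on a fixed set $\Omega$, where $\mathcal W$ has independent $N(0,1)$ entries. The operator $P_\Omega$ sets the unobserved entries to zero. With $\alpha_i=(n_i/k)^2$, the objective of (1) is

$$
F(\mathcal U,\mathcal V)=\frac12\|P_\Omega(\mathcal X-\mathcal M)\|_F^2+\frac{E(\mathcal X)}{2k^2}+\frac\tau2\big(\|\mathcal U\|_F^2+\|\mathcal V\|_F^2\big).
$$

**Definition 2 (Dense pattern).** The set $\Omega$ is $(p,k)$-dense if each OD slice can be partitioned into rectangles of consecutive days and time points, with sides $w_i\le\max\{1,n_i/k\}$, in each of which a fraction at least $p$ is observed.

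**Definition 3 (Balanced pattern).** Put $S^{(j)}_{ab}=\sum_t|L_{jt}|^2\mathbf 1_\Omega(a,b,t)$. The set $\Omega$ is balanced if, for each $j$, all row means and all column means of $S^{(j)}$ lie in some interval $[\rho_j,5\rho_j/4]$.

**Remark 1.** For the DFT, $S^{(j)}_{ab}$ is the fraction of OD pairs observed on day $a$ at time $b$. Balance then concerns only the total coverage of each day and of each time of day. For any $L$, it suffices that the row and column fractions within each OD slice differ by a factor at most $5/4$. A dense and balanced pattern has $4p/5\le\rho_j\le1$.

**Proposition 1.** If $\Omega$ is $(p,k)$-dense, then every tensor satisfies

$$
\|P_\Omega\mathcal X\|_F^2+k^{-2}E(\mathcal X)\ge\frac p2\|\mathcal X\|_k^2.
$$

**Proof:** Let $\bar{\mathcal X}$ equal the mean of $\mathcal X$ on each rectangle. The nonzero eigenvalues of the energy inside a rectangle are at least $4k^2$. Hence $\|\mathcal X-\bar{\mathcal X}\|_F^2\le E(\mathcal X)/(4k^2)$. Also,

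$$
p\|\bar{\mathcal X}\|_F^2\le\|P_\Omega\bar{\mathcal X}\|_F^2\le2\|P_\Omega\mathcal X\|_F^2+2\|\mathcal X-\bar{\mathcal X}\|_F^2.
$$

Substitute both bounds into $\|\mathcal X\|_F^2=\|\bar{\mathcal X}\|_F^2+\|\mathcal X-\bar{\mathcal X}\|_F^2$ and use $p\le1$. ∎

### 3.2 Description of stationary points

A pair of real factors is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$. Every local minimizer has this property. For such a pair, let $D_j$ and $Y_j$ be the transformed slices of $P_\Omega(\mathcal X-\mathcal X^\star)$ and $P_\Omega\mathcal W$. The gradient in $\mathcal X$ of the first two terms of $F$ is the tensor $\mathcal G$ with slices

$$
G_j=D_j-\delta Y_j+k^{-2}(A_1X_j+X_jA_2). \tag{3}
$$

When $j=j'$, all matrices in slice $j$ are real, and vectors attached to that slice are taken real.

**Proposition 2.** Let $\tau>0$ and $s\le n_-$. At a second-order stationary point, each slice has an SVD $X_j=\sum_{i=1}^s\sigma_iu_iv_i^H$ such that

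$$
G_jv_i=-\tau u_i,\qquad G_j^Hu_i=-\tau v_i\qquad\text{whenever }\sigma_i>0. \tag{4}
$$

Moreover, for all $i\le s$ and all vectors $x,y$,

$$
-2\operatorname{Re}x^HG_jy\le\tau(\|x\|^2+\|y\|^2)+\sigma_i\|xv_i^H+u_iy^H\|_k^2. \tag{5}
$$

**Proof:** The first-order conditions are $G_jV_j^H=-\tau U_j$ and $U_j^HG_j=-\tau V_j$. They imply $U_j^HU_j=V_jV_j^H$. Thus $U_j=\sum_i\sqrt{\sigma_i}u_io_i^H$ and $V_j=\sum_i\sqrt{\sigma_i}o_iv_i^H$ for orthonormal families $(u_i),(v_i),(o_i)$, and (4) follows.

The Hessian in a direction $(\dot{\mathcal U},\dot{\mathcal V})$ is at most

$$
2\langle\mathcal G,\dot{\mathcal U}*_L\dot{\mathcal V}\rangle+\tau\big(\|\dot{\mathcal U}\|_F^2+\|\dot{\mathcal V}\|_F^2\big)+\|\dot{\mathcal U}*_L\mathcal V+\mathcal U*_L\dot{\mathcal V}\|_k^2,
$$

because $P_\Omega$ is a contraction. Take $\dot U_j=xo_i^H$ and $\dot V_j=o_iy^H$, their conjugates in slice $j'$, and zero elsewhere. This direction is real, and conjugate slices contribute equally. Nonnegativity of the Hessian gives (5). ∎

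## 4 Recovery analysis

Throughout this section, $\Omega$ is $(p,k)$-dense and balanced.

### 4.1 Comparison of the noise at two scales

Fix $j$ and omit it from $Y_j$, $S^{(j)}$ and $\rho_j$. The entries of $Y$ are independent centered Gaussian variables, real or complex, with $\mathbb E|Y_{ab}|^2=S_{ab}\le1$. For $\theta=(\theta_1,\theta_2)$ with positive coordinates, define

$$
T_i=(A_i+\theta_iI)^{-1},\qquad Y(\theta)=T_1^{1/2}YT_2^{1/2},\qquad \nu_i=\theta_ig_i(\theta_i)=\big(n_i^{-2}+4/\theta_i\big)^{-1/2}.
$$

Let $\nu_-$ and $\nu_+$ be the smaller and larger of $\nu_1,\nu_2$, and put $\omega^2=\nu_+/(\theta_1\theta_2)$. We always have $\nu_-\ge1$ below, so $\operatorname{tr}T_i\le2g_i(\theta_i)$.

Apply the Gordon–Chevet inequality to the real and imaginary parts of $Y$. Also note that each singular value of $Y(\theta)$ is $(\theta_1\theta_2)^{-1/2}$-Lipschitz in $\mathcal W$. These facts give

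$$
\mathbb E\|Y(\theta)\|\le C_0\omega,\qquad \mathbb P\big\{|\sigma_m(Y(\theta))-\mathbb E\sigma_m(Y(\theta))|>x\omega\big\}\le2\exp(-x^2\nu_+/2). \tag{6}
$$

We need sharper estimates, expressed through

$$
N(\theta)^2=\min_{0<\zeta_i<\theta_i}\max\left\{\frac{g_2(\zeta_2)}{\theta_1-\zeta_1},\ \frac{g_1(\zeta_1)}{\theta_2-\zeta_2}\right\}. \tag{7}
$$

The minimum is attained because the maximum diverges at the boundary. Monotonicity of $g_i$ and the choice $\zeta=\theta/2$ show that $\omega\le N(\theta)\le2\omega$.

**Proposition 3.** If $\nu_-\ge C$ and $\nu_+\ge C\log^3n_+$, then

$$
\mathbb E\|Y((3+\varepsilon)\theta)\|\le(1+\varepsilon)\,3^{-3/4}\sqrt{5\rho/4}\;N(\theta).
$$

**Proof:** Let $\zeta$ attain (7), and set

$$
\theta'=(3+\varepsilon)\theta,\qquad\zeta'=3\zeta+\varepsilon\theta,\qquad\Lambda^2=(1+\varepsilon)\,3^{-3/2}\,\frac{5\rho}4N(\theta)^2.
$$

Write $T_i'=(A_i+\theta_i'I)^{-1}$ and $Q_i=(A_i+\zeta_i'I)^{-1}$. By Lemma 1, each diagonal entry of $Q_2$ is $g_2(\zeta_2')/n_2$ plus a nonnegative excess, and these excesses sum to at most $1/\zeta_2'$. Since $\zeta_2'g_2(\zeta_2')\ge\sqrt\varepsilon\,\nu_2$ is large,

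$$
\sum_bS_{ab}(Q_2)_{bb}\le\frac{5\rho}4g_2(\zeta_2')+\frac1{\zeta_2'}\le(1+\varepsilon)\frac{5\rho}4g_2(\zeta_2')\le\Lambda^2(\theta_1'-\zeta_1').
$$

The last step uses $g_2(\zeta_2')\le3^{-1/2}g_2(\zeta_2)$ and $\theta'-\zeta'=3(\theta-\zeta)$. By independence, $\mathbb E\,YQ_2Y^H$ is diagonal with these sums as entries. Hence $\mathbb E\,YQ_2Y^H\preceq\Lambda^2(\theta_1'-\zeta_1')I$. In the same way, $\mathbb E\,Y^HQ_1Y\preceq\Lambda^2(\theta_2'-\zeta_2')I$.

Apply Lemma 2 with

$$
\Xi=\begin{pmatrix}0&Y(\theta')\\Y(\theta')^H&0\end{pmatrix},\qquad Z=\operatorname{diag}(Z_1,Z_2),\qquad Z_i=\Lambda^{-1}(T_i')^{-1/2}Q_i(T_i')^{-1/2}.
$$

We have $Z_i^{-1}=\Lambda I-\Lambda(\theta_i'-\zeta_i')T_i'$. The matrix $\mathbb E\,\Xi Z\Xi$ is block diagonal, and its $i$-th block is at most $\Lambda(\theta_i'-\zeta_i')T_i'$. The first term in Lemma 2 is therefore at most $\Lambda$.

Finally, $\|\mathbb E\,\Xi^2\|\le2\omega^2$ and $v^2\le C_0\omega^2/\nu_+$. The second term is at most $C_0\omega(\log^3n_+/\nu_+)^{1/4}$, which is at most $\varepsilon\Lambda/3$ for large $C$. ∎

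The matching lower bound must hold for many singular values, because a stationary point may already have fitted the largest ones.

**Proposition 4.** If $m\ge1$ is an integer and $\nu_-\ge Cm$, then

$$
\mathbb E\sigma_m(Y(\theta))\ge(1-2\varepsilon)\sqrt\rho\,N(\theta).
$$

**Proof:** Write $N=N(\theta)$, $\Gamma=Y(\theta)Y(\theta)^H$ and $\gamma=g_1(\theta_1)g_2(\theta_2)=\omega^2\nu_-$.

*Step 1: reduction to noncrossing pairings.* Expand $\mathbb E\operatorname{tr}\Gamma^q=\mathbb E\operatorname{tr}(YT_2Y^HT_1)^q$ by Wick's formula, and let $\mu_q$ be the sum over noncrossing pairings.

The $T_i$ are entrywise nonnegative and $|\mathbb EY_{ab}^2|\le S_{ab}\le1$. Each term is thus bounded in modulus by the corresponding term for a real standard Gaussian matrix. That term is a product of $f_1\ge1$ traces of powers of $T_1$ and $f_2\ge1$ traces of powers of $T_2$, of total degree $q$ in each matrix. Euler's formula gives $f_1+f_2\le q+1$, with equality only for noncrossing pairings [18]. Since $\operatorname{tr}T_i^l\le2\nu_i\theta_i^{-l}$, there is $C_q$, depending only on $q$, such that

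$$
|\mathbb E\operatorname{tr}\Gamma^q-\mu_q|\le C_q\,\gamma\,\omega^{2(q-1)}/\nu_+. \tag{8}
$$

*Step 2: a scalar lower bound.* Let $\Phi_1(z)$ and $\Phi_2(z)$ be the formal power series whose $q$-th coefficients are the noncrossing parts of $\mathbb E\,T_1(YT_2Y^HT_1)^q$ and $\mathbb E\,T_2(Y^HT_1YT_2)^q$. Splitting at the partner of the first random factor gives

$$
\Phi_1=T_1+zT_1\operatorname{diag}(S\operatorname{diag}\Phi_2)\Phi_1,\qquad \Phi_2=T_2+zT_2\operatorname{diag}(S^\top\operatorname{diag}\Phi_1)\Phi_2,
$$

$$
\sum_{q\ge1}\mu_qz^q=z\sum_{a,b}S_{ab}(\Phi_1)_{aa}(\Phi_2)_{bb}.
$$

Define scalar series with nonnegative coefficients by

$$
y_1=g_1(\theta_1-z\rho y_2),\qquad y_2=g_2(\theta_2-z\rho y_1).
$$

We claim that $(\Phi_i)_{aa}\ge y_i/n_i$ coefficientwise. Lemma 1 gives this in degree zero. Suppose it holds through degree $q$. Iterate the equation for $\Phi_1$ and use the lower bound $\rho$ on the row means. Through degree $q+1$, this gives

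$$
(\Phi_1)_{aa}\ge\sum_{l\ge0}(z\rho y_2)^l(T_1^{l+1})_{aa}\ge\sum_{l\ge0}(z\rho y_2)^lI_{1,l+1}(\theta_1)=y_1/n_1.
$$

The same argument applies to $\Phi_2$. Consequently, $\sum_q\mu_qz^q\ge z\rho y_1y_2$ coefficientwise.

*Step 3: uniform divergence.* Put $z_0=(1+\varepsilon)/(\rho N^2)$. We show that there is $q_0$, depending only on $p$, such that the terms of $y_1y_2/\gamma$ of degree less than $q_0$ sum to at least $10/(\varepsilon p)$ at $z_0$.

Set $t=z\rho N^2$ and $\hat y_i=y_i/g_i(\theta_i)$. Then $\hat y_1=h_1(c_1t\hat y_2)$ and $\hat y_2=h_2(c_2t\hat y_1)$, where

$$
h_i(x)=\big((1-x)(1-\beta_ix)\big)^{-1/2},\quad\beta_i=\frac{\theta_i}{\theta_i+4n_i^2},\quad c_1=\frac{g_2(\theta_2)}{\theta_1N^2},\quad c_2=\frac{g_1(\theta_1)}{\theta_2N^2}.
$$

The parameters $(\beta_1,\beta_2,c_1,c_2)$ lie in $[0,1]^4$, and the coefficients of $\hat y_i$ are polynomials in them. Equation (7) becomes

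$$
\min_{x\in(0,1)^2}\max\{c_1h_2(x_2)/x_1,\ c_2h_1(x_1)/x_2\}=1. \tag{9}
$$

If no such $q_0$ exists, take counterexamples with $q_0\to\infty$ and convergent parameters. For the limiting parameters, both series $\hat y_i$ converge at $t=1+\varepsilon$. All coefficients are nonnegative, so their sums satisfy the two equations. The series of $h_i$ diverges at 1. Hence $x_1=c_1t\hat y_2$ and $x_2=c_2t\hat y_1$ lie in $[0,1)$, and

$$
c_1h_2(x_2)=x_1/(1+\varepsilon),\qquad c_2h_1(x_1)=x_2/(1+\varepsilon).
$$

Increasing both $x_i$ slightly gives a point of $(0,1)^2$ at which the maximum in (9) is less than one, also when some $c_i=0$. This strict inequality persists for nearby parameters, contradicting (9).

*Step 4: counting singular values.* We have $\rho\ge4p/5$ and $z_0\omega^2\le C$. Steps 1–3 therefore give

$$
\sum_{q=1}^{q_0}z_0^q\,\mathbb E\operatorname{tr}\Gamma^q\ge z_0\gamma\,(8/\varepsilon-C/\nu_+).
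$$

Suppose the conclusion fails, and abbreviate $\sigma_m(Y(\theta))$ to $\sigma_m$. By (6), outside an event of probability $2\exp(-c\nu_+)$ we have $\sigma_m\le(1-\varepsilon)\sqrt\rho N$, and hence $z_0\sigma_m^2\le1-\varepsilon$. In all cases,

$$
\operatorname{tr}\Gamma^q\le\sigma_m^{2(q-1)}\operatorname{tr}\Gamma+m\|\Gamma\|^q.
$$

Here $\mathbb E\operatorname{tr}\Gamma\le4\gamma$ and $\mathbb E(\operatorname{tr}\Gamma)^2\le3(4\gamma)^2$, while (6) gives $\mathbb E\|\Gamma\|^q\le C_q\omega^{2q}$. Using Hölder's inequality on the exceptional event, we obtain

$$
\sum_{q=1}^{q_0}z_0^q\,\mathbb E\operatorname{tr}\Gamma^q\le z_0\gamma\,\big(4/\varepsilon+C\exp(-c\nu_+)+Cm/\nu_-\big).
$$

The two bounds are incompatible when $\nu_-/m$ is large enough. ∎

**Proposition 5.** Let $C\log^3(n_+J)\le k\le n_+$ and $1\le s\le c\min\{k,n_-\}$. With probability at least $1-\exp(-ck)$, the following hold for all $j$ and all unit vectors $u,v$, where $e=e(u,v)$. First,

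$$
|u^HY_jv|\le C_0(k^2+e)^{1/4}. \tag{10}
$$

Second, if $\varepsilon e\ge k^2$ and $\theta=(v^HA_2v+\varepsilon e,\ u^HA_1u+\varepsilon e)$, then

$$
|u^HY_jv|\le0.99\,e\,\sigma_{3s}(Y_j(\theta)). \tag{11}
$$

**Proof:** Consider the pairs $\vartheta$ whose coordinates have the form $k^2(1+\varepsilon)^l\le10n_+^2$, with integers $l\ge0$. There are at most $C_0\log^2n_+$ of them. Each has $\nu_-\ge\min\{k,n_-\}/3$ and $\nu_+\ge k/3$. By Propositions 3 and 4, Gaussian concentration and a union bound, with the stated probability all $j$ and $\vartheta$ satisfy $\|Y_j(\vartheta)\|\le C_0\omega$ and

$$
\|Y_j((3+\varepsilon)\vartheta)\|\le\frac{1+2\varepsilon}{1-3\varepsilon}\,3^{-3/4}\sqrt{5/4}\;\sigma_{3s}(Y_j(\vartheta)).
$$

For every positive pair $\xi$, the arithmetic-geometric mean inequality gives

$$
|u^HY_jv|\le\tfrac12(e+\xi_1+\xi_2)\|Y_j(\xi)\|.
$$

To prove (10), round $k^2+e$ up to the grid and use this value for both $\xi_1$ and $\xi_2$. In that case $\omega\le\xi_1^{-3/4}$.

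To prove (11), round $\theta$ up to a grid pair $\vartheta$ and take $\xi=(3+\varepsilon)\vartheta$. We have $\vartheta_1+\vartheta_2\le(1+\varepsilon)(1+2\varepsilon)e$. Therefore

$$
|u^HY_jv|\le1.001\,\frac{\sqrt5}{3^{3/4}}\,e\,\sigma_{3s}(Y_j(\vartheta)).
$$

Now $\sqrt5/3^{3/4}<0.981$. Also, $Y_j(\vartheta)$ is obtained from $Y_j(\theta)$ by multiplying by contractions, so its singular values are no larger. ∎

### 4.2 Error of second-order stationary points

The parameter range for the recovery results is

$$
C\log^3(n_+J)\le k\le n_+,\qquad C_0\,r/p^2\le s\le c\min\{k,n_-\},\qquad0<\tau\le\delta\sqrt k, \tag{12}
$$

where $r\ge1$, the constants $C_0,C$ are sufficiently large, and $c$ is sufficiently small. Put $B_i=(I+k^{-2}A_i)^{1/2}$.

**Proposition 6.** Assume (12) and the event of Proposition 5. Let $\mathcal X=\mathcal U*_L\mathcal V$ come from a second-order stationary point, and let $\mathcal X^0$ have tubal rank at most $r$. Set $\Delta=\mathcal X-\mathcal X^0$ and $\eta_j^2=(\|\Delta_j\|_F^2+\|D_j\|_F^2)/s$. Then, for every $j$,

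$$
\|B_1^{-1}G_jB_2^{-1}\|\le C_0(\delta\sqrt k+\eta_j).
$$

**Proof:** Use the SVD in Proposition 2. The Eckart–Young theorem gives $\sum_{i>r}\sigma_i^2\le\|\Delta_j\|_F^2$, and Bessel's inequality gives $\sum_i|u_i^HD_jv_i|^2\le\|D_j\|_F^2$. Since $s\ge2r$, some singular triple $(\sigma,u,v)$ satisfies $\sigma\le2\eta_j$ and $|u^HD_jv|\le2\eta_j$. With $e=e(u,v)$, we claim that

$$
\sigma e/k^2\le C_0(\delta\sqrt k+\eta_j). \tag{13}
$$

We may assume $\sigma>0$. Equations (2)–(4) imply

$$
\sigma e/k^2\le\delta|u^HY_jv|+2\eta_j. \tag{14}
$$

If $\varepsilon e<k^2$, then (10) proves the claim.

Otherwise, take $\theta$ as in (11), so that $\theta_1,\theta_2\ge\varepsilon e$. Put $\Lambda=\delta\sigma_{3s}(Y_j(\theta))$. Let the columns of $O_1$ and $O_2$ be the leading $3s$ left and right singular vectors of $Y_j(\theta)$. For a unit vector $w$ of length $3s$, set $x=T_1^{1/2}O_1w$ and $y=T_2^{1/2}O_2w$. Then

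$$
\delta x^HY_jy\ge\Lambda,\qquad x^H(A_1+\theta_1I)x=y^H(A_2+\theta_2I)y=1,\qquad\|x\|^2,\|y\|^2\le\frac1{\varepsilon e}.
$$

The requirements $X_j^Hx=0$ and $X_jy=0$ impose at most $2s$ linear conditions on $w$. Choose $s$ orthonormal solutions. By Bessel's inequality, the corresponding values $|x^HD_jy|^2$ sum to at most $\|D_j\|_F^2/(\varepsilon e)^2$. One solution therefore has $|x^HD_jy|\le\eta_j/(\varepsilon e)$.

For this solution, $x^H(A_1X_j+X_jA_2)y=0$. Moreover, $x\perp u$ and $y\perp v$, so the cross terms in the following norm vanish:

$$
\|xv^H+uy^H\|_k^2=\|xv^H\|_k^2+\|uy^H\|_k^2\le2/k^2.
$$

The inequality uses $k^2+v^HA_2v\le\theta_1$ and $k^2+u^HA_1u\le\theta_2$. Substituting in (5) gives

$$
\Lambda\le\frac\sigma{k^2}+\frac{\tau+\eta_j}{\varepsilon e}.
$$

Combining this with (11) and (14), we obtain

$$
\frac{\sigma e}{k^2}\le0.99\,e\Lambda+2\eta_j\le0.99\,\frac{\sigma e}{k^2}+\frac{\tau+\eta_j}\varepsilon+2\eta_j.
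$$

This proves (13).

For arbitrary $x,y$, we have $\|xv^H+uy^H\|_k^2\le2(1+e/k^2)(\|B_1x\|^2+\|B_2y\|^2)$. A second use of (5) gives $\|B_1^{-1}G_jB_2^{-1}\|\le\tau+2\sigma(1+e/k^2)$. The result follows from (13) and $\sigma\le2\eta_j$. ∎

**Theorem 1.** Let $\Omega$ be $(p,k)$-dense and balanced, and assume (12). With probability at least $1-\exp(-ck)$ over the Gaussian noise, the following holds simultaneously for all $\mathcal X^\star$ and all $\mathcal X'$ of tubal rank at most $r$. Every second-order stationary point of $F$ satisfies

$$
\|\mathcal U*_L\mathcal V-\mathcal X^\star\|_F^2\le\frac{C_0}{p^2}\left(\|\mathcal X^\star-\mathcal X'\|_F^2+\frac{E(\mathcal X')}{k^2}+\delta^2skJ\right).
$$

**Proof:** Work on the event of Proposition 5, and put $b^2=\|\mathcal X^\star-\mathcal X'\|_F^2+k^{-2}E(\mathcal X')$. Let $\Pi$ project onto the eigenvectors of $A_2$ with eigenvalues at most $k^2$. Define $\mathcal X^0$ by $X_j^0=X_j'\Pi$. This tensor has tubal rank at most $r$, and

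$$
\|\mathcal X^0-\mathcal X^\star\|_F\le\sqrt2\,b,\qquad k^{-2}E(\mathcal X^0)\le b^2.
$$

In the notation of Proposition 6, it follows that

$$
\Big(\sum_j\eta_j^2\Big)^{1/2}\le2(\|\Delta\|_k+b)/\sqrt s. \tag{15}
$$

We first bound $\langle\mathcal G,\Delta\rangle$ from above. By (4),

$$
G_j=-\tau\sum_{\sigma_i>0}u_iv_i^H+G_j^\perp,\qquad X_j^HG_j^\perp=0.
$$

The matrix $\tilde G_j=B_1^{-1}G_j^\perp B_2^{-1}$ has norm at most $C_0(\delta\sqrt k+\eta_j)$, by Proposition 6 and $\tau\le\delta\sqrt k$. Let $P_j$ project onto the orthogonal complement of the range of $B_1X_j$. Then $P_j\tilde G_j=\tilde G_j$, and

$$
\langle G_j^\perp,\Delta_j\rangle=-\langle\tilde G_j,P_jB_1X_j^0B_2\rangle.
$$

The matrix $P_jB_1X_j^0B_2$ has rank at most $r$ and equals $-P_jB_1\Delta_j\Pi B_2$. Since $\|\Pi B_2\|\le\sqrt2$, its nuclear norm is at most $\sqrt{2r}\|\Delta_j\|_k$. Thus

$$
\langle G_j,\Delta_j\rangle\le\big(\tau\sqrt s+C_0\sqrt r(\delta\sqrt k+\eta_j)\big)\|\Delta_j\|_k.
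$$

Summing over $j$ and using (15) gives

$$
\langle\mathcal G,\Delta\rangle\le C_0\big(\delta\sqrt{skJ}+b+\sqrt{r/s}\,\|\Delta\|_k\big)\|\Delta\|_k. \tag{16}
$$

On the other hand, (3), Proposition 1 and the Cauchy–Schwarz inequality give

$$
\langle\mathcal G,\Delta\rangle\ge\frac p2\|\Delta\|_k^2-3b\|\Delta\|_k-\delta\sum_j|\langle Y_j,\Delta_j\rangle|.
$$

Each $\Delta_j$ has rank at most $2s$. Applying (10) to its singular pairs and using (2), we get $|\langle Y_j,\Delta_j\rangle|\le C_0\sqrt{sk}\|\Delta_j\|_k$. Together with (16), this yields

$$
\big(p/2-C_0\sqrt{r/s}\big)\|\Delta\|_k\le C_0\big(b+\delta\sqrt{skJ}\big).
$$

The lower bound on $s$ makes the coefficient on the left at least $p/4$. The triangle inequality completes the proof. ∎

Let $\mathfrak C(r,R)$ be the class of tensors with tubal rank at most $r$ and $E(\mathcal X)\le R^2n_1n_2J$. The mean squared error (MSE) is the squared Frobenius error divided by $n_1n_2J$.

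**Theorem 2.** Set

$$
k=\left(\frac{R^2n_1n_2}{r\delta^2}\right)^{1/3},\qquad s=\left\lceil\frac{C_0r}{p^2}\right\rceil,\qquad\psi=\left(\frac{Rr\delta^2}{n_1n_2}\right)^{2/3}.
$$

Suppose that (12) holds and that $\Omega$ is $(p,k)$-dense and balanced.

(a) With probability at least $1-\exp(-ck)$, for every $\mathcal X^\star\in\mathfrak C(r,R)$, every second-order stationary point of $F$ has MSE at most $C\psi$.

(b) For every estimator, even one that observes all of $\mathcal M$, there is $\mathcal X^\star\in\mathfrak C(r,R)$ for which the MSE is at least $\psi/100$ with probability at least $0.08$.

**Proof:** We have $\psi=R^2/k^2=\delta^2rk/(n_1n_2)$. Part (a) is therefore Theorem 1 with $\mathcal X'=\mathcal X^\star$.

Part (b) is the usual hypercube argument; compare [8]. By symmetry, assume $n_1\le n_2$. Put $m=\lfloor k/3\rfloor$, so that $m\ge\max\{r,k/4\}$ by (12). Let each OD slice be $\delta\sum_{l<r,\,l'<m}\pm\phi_l\phi_{l'}^\top$, with independent uniform signs. All columns lie in one space of dimension $r$, and the energy is at most $2\pi^2m^3r\delta^2J\le R^2n_1n_2J$. These tensors thus belong to $\mathfrak C(r,R)$.

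Each of the $rmJ$ signs is observed through independent Gaussian noise. Any rule gets a given sign wrong with probability at least $\mathbb P\{N(0,1)>1\}>0.15$. Hence, with probability at least $0.08$, a fraction at least $0.07$ of the estimated coefficients have the wrong sign. Each contributes at least $\delta^2$ to the squared error. Some choice of signs therefore satisfies (b). ∎

**Remark 2.** Bounds on the size of the noise, such as (10), cannot replace (11). Take $J=1$, $n_1=n_2=n$, full observation and $s\le n/2$. Put $t=\delta\sqrt n/2$ and assume $\tau\le t$. Let $X^\star=t\phi_0\phi_0^\top$, and replace the noise by $3t\sum_{l\ge n-s}\phi_l\phi_l^\top$. Divided by $\delta$, this perturbation satisfies (10). Let $U=V^\top$ have the columns $\sqrt{x_l}\,\phi_l$ for $l\ge n-s$, where

$$
x_l=(3t-\tau)/(1+2\lambda_l/k^2).
$$

Then $G=-\tau\sum_{l\ge n-s}\phi_l\phi_l^\top-t\phi_0\phi_0^\top$, so the point is stationary. With $a=\dot U^\top\phi_0$ and $b=\dot V\phi_0$, its Hessian is at least

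$$
\sum_l\big[x_l(1+\lambda_l/k^2)(a_l^2+b_l^2)-2ta_lb_l\big]\ge0.
$$

This second-order stationary point misses the whole signal and has MSE at least $\delta^2/(4n)$.

**Remark 3.** For $\tau>0$, the function $F$ is a coercive polynomial. Gradient descent with a sufficiently small step, started in a bounded set, therefore converges [19]. For almost every starting point, its limit is second-order stationary [20]. Theorems 1 and 2 apply to this limit without any special initialization.

## 5 Structural missingness and the role of width

### 5.1 Loss scenarios

We consider the scenarios of [1, 5], with all random selections made independently of each other and of the noise. Assume that each deletion probability is at most $1-2p$.

- **TimeRandLoss** selects day-time cells and deletes random OD entries in them.
- **ElemRandLoss** selects OD pairs and deletes random entries in their slices.
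- **ElemSyncLoss** selects OD pairs and deletes a common random set of day-time cells in their slices.
- **RowRandLoss** deletes random time points on all days and for all OD pairs.

Consider uniform sampling or one of the first three scenarios, and condition on the selected OD pairs, if any. Within each OD slice, the indicators of $\Omega$ are then independent with a common mean at least $2p$. Suppose that $\min\{n_-,n_+/k\}\ge C\log(n_+J)$, and split each line along the longer mode into intervals of length comparable to, and at most, $n_+/k$.

Chernoff's inequality and a union bound give two properties with probability at least $1-1/n_+$. Each interval has observed fraction at least $p$, and all row and column fractions in a slice are within 10% of their mean. Since $1.1/0.9<5/4$, the pattern is dense and balanced. Theorems 1 and 2 therefore apply, whatever the dependence between OD slices.

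RowRandLoss is not balanced, but it can be treated by removing the empty time points.

**Corollary 1.** Partition $[n_2]$ into intervals with lengths between $w$ and $2w$, where $1\le w\le n_2/k$. Retain a fraction at least $p$ of the time points in each interval. Suppose that the reduced problem satisfies the hypotheses of Theorem 1. Take any second-order stationary point of that problem, and fill each removed time point with the average of the recovered values in its interval. If $\mathcal X^\star$ has tubal rank at most $r$, then with probability at least $1-\exp(-ck)$ the result satisfies

$$
\|\hat{\mathcal X}-\mathcal X^\star\|_F^2\le C\big(E(\mathcal X^\star)/k^2+\delta^2skJ\big).
$$

**Proof:** Let $x_b=\mathcal X^\star(:,b,:)$, and let $\bar x_l$ be its mean over the $l$-th interval $I_l$. The Poincaré inequality on unions of two adjacent intervals gives

$$
\sum_l\sum_{b\in I_l}\|x_b-\bar x_l\|_F^2+w\sum_l\|\bar x_{l+1}-\bar x_l\|_F^2\le C_0w^2\sum_b\|x_{b+1}-x_b\|_F^2\le\frac{C_0E(\mathcal X^\star)}{k^2}. \tag{17}
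$$

Define $\mathcal X'$ by moving linearly from $\bar x_l$ toward $\bar x_{l+1}$ across the retained points of $I_l$. Keep it constant on the last interval. This operation on columns does not increase the tubal rank.

By (17), the squared distance from $\mathcal X'$ to the reduced true tensor is at most $CE(\mathcal X^\star)/k^2$. Its squared time differences sum to at most $(pw)^{-1}\sum_l\|\bar x_{l+1}-\bar x_l\|_F^2$. By convexity, its squared day differences sum to at most a constant times those of $\mathcal X^\star$. The first inequality in (17) now gives $E(\mathcal X')\le CE(\mathcal X^\star)$, so Theorem 1 proves the bound on the retained points.

For a removed point $b\in I_l$, compare both $\hat x_b$ and $x_b$ with $\bar x_l$. By Jensen's inequality, the total squared error on removed points is at most $C_0/p$ times the sum of the error on retained points and the first term of (17). ∎

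For RowRandLoss, the reduced pattern is full. The interval condition holds with high probability when $n_2/k\ge C\log n_2$.

### 5.2 Comparison with full width

At full width, the global minimizers of (1) solve the convex model in which the factor penalty is replaced by $\tau$ times the TNN [5, Theorem 1]. The following elementary example is included only to show that the narrow width matters.

**Proposition 7.** Let $n_1=n_2=n$ and $J=r=R=\delta=1$, with full observation. There is $X^\star\in\mathfrak C(1,1)$ such that, with probability tending to one, the convex solution has MSE at least an absolute constant times $n^{-6/5}$ for all $\alpha_1,\alpha_2,\tau\ge0$.

**Proof:** Let $h=\lfloor n^{3/5}\rfloor$ and $t=c_1n^{2/5}$. For small $c_1>0$, the matrix $X^\star=t\phi_h\phi_h^\top$ belongs to the class. Write the solution as $\hat X=X^\star+\Delta$, and let $\mathsf A(X)=\alpha_1H^\top HX+\alpha_2XK^\top K$. Optimality gives

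$$
W=\Delta+\mathsf A(\hat X)+\tau Z,\qquad Z\in\partial\|\hat X\|_*.
$$

Suppose $\|\Delta\|_F\le t/8$. Separating the part of $\Delta$ that involves $\phi_h$, which has rank at most two, gives

$$
\langle Z,X^\star\rangle\ge\|\hat X\|_*-\|\Delta\|_*\ge t-2\sqrt2\|\Delta\|_F\ge t/2.
$$

With probability tending to one, $|\phi_h^\top W\phi_h|\le t$. The $(h,h)$ coefficient of the optimality condition then gives $\tau\le4t$ and $(\alpha_1+\alpha_2)\lambda_h/n^2\le2$.

Now project that condition onto the first $m=\lfloor n^{4/5}\rfloor$ eigenvectors on both sides. On this block, $\mathsf A$ has norm at most $C_0m^2/h^2$. The right side thus has Frobenius norm at most $C_0t(m^2/h^2+\sqrt m)\le C_0c_1m$. The left side has norm at least $m/2$ with probability tending to one. This is a contradiction for small $c_1$. ∎

On the same data, Theorem 2 gives MSE $O(n^{-4/3})$ at every second-order stationary point of the tuned constant-width model.

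## 6 Conclusion

Under Gaussian noise and dense, balanced sampling, all second-order stationary points of the narrow SVD-free least-squares model attain the minimax rate in the range (12). The required width does not depend on the condition number created by the difference penalties. The result covers uniform sampling and three standard loss scenarios directly, and the fourth after the empty time points are removed.

The result is one of order of magnitude. Its constants are not explicit, the density is fixed, and the tuning uses $r$, $R$ and $\delta$. Both the number of days and the number of time points must be large compared with the rank, so it gives no numerical guarantee for one week of data. We have not analyzed the exact-fit model or the ADMM of [5]. Whether the balance assumption can be removed remains open.
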